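\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ld}{\mathcal{L}_{\mathrm{dtsc}}}
\newcommand{\Ls}{\mathcal{L}_{\mathrm{start}}}
\newcommand{\Le}{\mathcal{L}_{\mathrm{end}}}
\newcommand{\Rs}{R_{\mathrm{start}}}
\newcommand{\Rend}{R_{\mathrm{end}}}
\newcommand{\question}[1]{\par\medskip\noindent\textbf{\emph{- #1}}\par\smallskip\noindent\ignorespaces}

\title{On the Error Bound of One-step Diffusion via\\ Recoupling Flow Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

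\begin{abstract}
Shortcut models generate a sample with one network evaluation. The main theorem of
\citet{lin} bounds their Wasserstein-2 error by the training loss, in discrete and in
continuous time. However, its proof, like the shorter ones known for special cases,
follows trajectories of the probability flow ODE, and so rests on the theorem that this
ODE transports noise to data. We give a one-page proof that does not use the ODE. The
discrete bound is a triangle inequality along the noising path. Both continuous bounds
come from one observation: the cost of a coupling that is optimal at time $t$ touches the
squared Wasserstein distance from above at $t$, so the two have the same derivative. Both
continuous constants improve by a factor of at least $e$, and the discretization term
vanishes for consistency training. The continuous bounds need a condition on the time
sampler, which the original proof uses without stating. We show that they are false
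without it, and that our constants are optimal for every sampler.
\end{abstract}

\section{Introduction}

Diffusion and flow models turn noise into data by integrating a learned velocity, at the
price of many network evaluations. Consistency training \citep{cm}, shortcut diffusion
\citep{scd}, sCT \citep{scm} and MeanFlow \citep{meanflow} learn the whole jump instead.
\citet{lin} place these methods in one framework of discrete- and continuous-time
shortcut models (DTSC and CTSC). They justify it by their Theorem~2.2, stated in full as
their Theorem~C.1: the loss controls the Wasserstein-2 error of one-step generation.

Their proof consists of three separate arguments. The DTSC loss is compared by Taylor
expansions with a loss along the probability flow ODE (PF-ODE), which is then telescoped.
The two CTSC losses are treated by two Gr\"onwall estimates along the PF-ODE, following
\citet{flowmap}. For the first CTSC loss, \citet[Theorem~1]{stmd} also obtain the
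constant $e$. The shortest argument we know integrates the residual along a trajectory
and gives the constant $1$ \citep[Eq.~25]{nfm}. These trajectory arguments need the
\emph{transport theorem}: the PF-ODE has solutions on all of $[0,1]$, with the same
marginals as the noising path. That theorem is their deepest step. To prove it, one
derives a continuity equation and then applies a well-posedness theory or the
superposition principle \citep[Chapter~8]{ags}.

Our first contribution is \emph{a proof of all three bounds without the transport
theorem}. For DTSC, we telescope along the noising path itself. \citet{vct} used this
step, with unit weights and the conditional first step, to bound a reconstruction error.
We add general weights and first steps, and read the result as a coupling bound.

Secondly, we \emph{derive both CTSC bounds from one lemma}, whose proof is a paragraph.
The lemma is a form of the classical formula for the derivative of $W_2^2$
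(\citealp[Theorem~8.4.7]{ags}; \citealp[Theorem~23.9]{villani}), which \citet{kwon}
combined with a one-sided Lipschitz condition to study score-based models.
Differentiating $W_2^2$ through random variables is also an established idea
\citep{alfonsi}. We invoke none of these results. Our point is that, for a noising path,
the formula follows directly from the definition of the marginal velocity as a
conditional mean.

Finally, we \emph{determine the time samplers for which the CTSC bounds hold}. This is not
part of the proof. It shows that the sampler condition we make explicit costs no
generality.

\section{Expressing the One-step Error through Couplings}

\subsection{Flow paths and flow maps}

We write $|\cdot|$ for the Euclidean or operator norm and $\|A\|=(\E|A|^2)^{1/2}$. For
random vectors, $W_2(A,B)$ is the Wasserstein-2 distance between their laws.

\paragraph{Flow paths.}
Let $x_0\sim p_0$ have a finite second moment in $\R^d$, and let
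$\eps\sim p_1=\mathcal N(0,I)$ be independent of it. Take $\alpha,\sigma\in C^1[0,1]$
with $\alpha_0=\sigma_1=1$ and $\alpha_1=\sigma_0=0$. The noising path, its conditional
velocity and its marginal velocity are
\[
x_t=\alpha_tx_0+\sigma_t\eps\sim p_t,\qquad
\dot x_t=\dot\alpha_tx_0+\dot\sigma_t\eps,\qquad
v_t(x)=\E[\dot x_t\mid x_t=x].
\]
We fix a jointly Borel version of $v$. The linear path has $(\alpha_t,\sigma_t)=(1-t,t)$,
and the cosine path has $(\cos\frac{\pi t}2,\sin\frac{\pi t}2)$. The one-sided Lipschitz
condition asks for $c\in L^1[0,1]$ such that
\begin{equation}\label{eq:osl}
(v_t(x)-v_t(y))\cdot(x-y)\ge-c_t|x-y|^2\qquad\text{for all }t,x,y.
\end{equation}
When it holds, we put $\Lambda(t)=\int_0^tc_\tau\,d\tau$.

\paragraph{Flow maps.}
A model is a family of maps $X^\theta_{t,r}:\R^d\to\R^d$, $0\le r\le t\le1$, with
$X^\theta_{t,t}=\id$, as in both parameterizations of \citet{lin}. It generates the law
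$p_0^\theta$ of $X^\theta_{1,0}(\eps)$. We assume that it is $C^1$ in $(t,r,x)$ and that,
for some $K$,
\begin{equation}\label{eq:reg}
|\nabla X^\theta_{t,r}(x)|\le K,\qquad
|\partial_tX^\theta_{t,r}(x)|+|\partial_rX^\theta_{t,r}(x)|\le K(1+|x|).
\end{equation}
This is weaker than their assumption of bounded second derivatives. It makes the paths
$x_t$, $X^\theta_{t,0}(x_t)$ and $X^\theta_{1,t}(\eps)$ Lipschitz in $t$ for the norm
$\|\cdot\|$, with a common constant $V$. Both facts are checked in
Appendix~\ref{app:background}.

\subsection{Learning objectives}

Times are drawn from a sampler $p$ and weighted by a function $0\le w\le\bar w$ of the
times. Stop-gradients do not change the value of a loss, so we omit them.

\paragraph{Discrete-time shortcut models.}
A first step produces $\hat x_s$ from $x_t$, and the loss is
\[
\Ld=\E\big[w(r,s,t)\,|X^\theta_{t,r}(x_t)-X^\theta_{s,r}(\hat x_s)|^2\big].
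\]
As in the original proof, the sampler charges a chain $0=t_1<\dots<t_N=1$, meaning that
\[
a_n:=p(0,t_n,t_{n+1})\,w(0,t_n,t_{n+1})>0\qquad(1\le n<N).
\]
Put $h_n=t_{n+1}-t_n$ and $h^2=\sum_np(0,t_n,t_{n+1})h_n^2$. Then $h^2$ is at most the
gap ``$t-s$'' of the original statement, whether that is read as the largest or the mean
gap.

The admissible first steps are the identity at $s=t$ and move $x_t$ by $O(t-s)$. For a
network step this follows from \eqref{eq:reg}. Since also $\|x_t-x_s\|\le V(t-s)$, there
is a $\kappa$ with
\begin{equation}\label{eq:first}
\|\hat x_s-x_s\|\le\kappa\,(t-s).
\end{equation}
Consistency training uses the DDIM step $\hat x_s=\bar\alpha x_t+\bar\beta\dot x_t$, whose
coefficients solve
$\bar\alpha(\alpha_t,\sigma_t)+\bar\beta(\dot\alpha_t,\dot\sigma_t)=(\alpha_s,\sigma_s)$.
For this step $\hat x_s=x_s$, so $\kappa=0$.

\paragraph{Continuous-time shortcut models.}
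Differentiating at the start point ($s\to t$) or at the end point ($s\to r$) gives the
residuals
\begin{align*}
\Rs(t,r)&=\big\|\partial_tX^\theta_{t,r}(x_t)+\nabla X^\theta_{t,r}(x_t)\,v_t(x_t)\big\|,\\
\Rend(t,r)&=\big\|\partial_rX^\theta_{t,r}(x_t)-v_r(X^\theta_{t,r}(x_t))\big\|.
\end{align*}
Let $\mu=wp$ be the weighted law of $(t,r)$. The losses are $\Ls=\int\Rs^2\,d\mu$ and
$\Le=\int\Rend^2\,d\mu$. In training, sCT and MeanFlow replace $v_t(x_t)$ by $\dot x_t$ in
$\Rs$. By Jensen's inequality this can only increase $\Ls$, so our bound covers that
version too.

\paragraph{Time sampler.}
Restrict $\mu$ to the edges $\{r=0\}$ and $\{t=1\}$. Let $a(t)$ and $b(r)$ be the
densities, possibly zero, of the absolutely continuous parts of these two measures on
$[0,1]$. For every sampler,
\begin{equation}\label{eq:edge}
\Ls\ge\int_0^1a(t)\Rs(t,0)^2\,dt,\qquad
\Le\ge\int_0^1b(r)\Rend(1,r)^2\,dr.
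\end{equation}
The proofs of Theorems~C.4 and~C.5 of \citet{lin} each end by using \eqref{eq:edge} with
$a=1$ or $b=1$, although no such hypothesis is stated. We keep $a$ and $b$ arbitrary.

\subsection{Discussion: bounding the error without trajectories}

\question{Q.1: What is proved?}
The theorem has one part for each loss. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}[Error bound of DTSC and CTSC]\label{thm:main}
In the setting above, the following hold whenever the constants are finite.
\begin{enumerate}
\item[(i)] $W_2^2(p_0,p_0^\theta)\le C_1\Ld+C_2h^2$, where $C_1=\sum_{n=1}^{N-1}1/a_n$
and $C_2=2\bar wKV\kappa\,C_1$.
\item[(ii)] $W_2^2(p_0,p_0^\theta)\le C_3\Ls$, where $C_3=\int_0^1dt/a(t)$.
\item[(iii)] Under \eqref{eq:osl}, $W_2^2(p_0,p_0^\theta)\le C_3'\Le$, where
$C_3'=\int_0^1e^{2\Lambda(r)}\,dr/b(r)$.
\end{enumerate}
\end{theorem}

These are the three parts of the original theorem \citep[Theorems~C.3--C.5]{lin}. In (i),
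$C_1$ is the original constant. The original remainder is $C_1\cdot O(t-s)$, while ours is
$C_1\cdot O(h^2)$ and is zero for consistency training. For $a=b=1$ we get $C_3=1$ in place
of $e$, and $C_3'\le e^{2\int_0^1|c_t|dt}$ in place of $e^{1+2\int_0^1|c_t|dt}$.

\question{Q.2: Why is the PF-ODE unnecessary?}
The path $X^\theta_{t,0}(x_t)$ already joins a data sample at $t=0$ to a generated sample
at $t=1$. The DTSC loss measures its increments, which gives (i).

The CTSC losses involve $v_t(x_t)$, whereas the noising path moves with velocity
$\dot x_t$. Earlier proofs therefore build a second path that does move with velocity
$v_t$. We instead choose a new optimal coupling at each time $t$, and then redraw
$(x_0,\eps)$ given $x_t$. The derivative of the cost is affine in $\dot x_t$, and the
redraw averages $\dot x_t$ to $v_t(x_t)$. The couplings at different times need not fit
together, so no trajectory has to be constructed.

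\question{Q.3: In what sense is the proof simpler?}
Part (i) needs no auxiliary loss, no Taylor expansion and no PF-ODE. Parts (ii) and (iii)
are two substitutions into Lemma~\ref{lem:key}. If the transport theorem is taken for
granted, the trajectory arguments can be made about as short as these substitutions. The
gain there is that a one-paragraph lemma replaces that theorem. Beyond calculus and basic
integration, we use only the three textbook facts in Appendix~\ref{app:background}, none of
which concerns flows.

\section{Elucidating the role of the time sampler}

\question{Q.1: Can the condition on the sampler be dropped?}
It cannot. \citet[Proposition~6.3(ii)]{wang} observed that a residual averaged over
destinations can miss the error at a prescribed destination $r>0$. The next statement
gives the exact constant at $r=0$. It is proved in Appendix~\ref{app:sharp}.

\begin{proposition}[Optimal constants]\label{prop:sharp}
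Let $p_0=\mathcal N(0,I)$, take the linear or the cosine path, and let $c_t$ be the least
function satisfying \eqref{eq:osl}. Let $\mu$ be any finite measure on
$\{0\le r\le t\le1\}$. If $W_2^2(p_0,p_0^\theta)\le C\Ls$ for all models with bounded
second derivatives, then $C\ge C_3$. This is also true for the conditional-velocity version
of $\Ls$. Likewise, the inequality with $\Le$ forces $C\ge C_3'$.
\end{proposition}

The original CTSC statement is therefore false if it is read as a claim about all
samplers. For example, if $(t,r)$ is uniform on the triangle, then $a=b=0$ and no finite
constant works. Conversely, if one of the original CTSC inequalities holds for a given
$\mu$ (for all paths, data and models), then Theorem~\ref{thm:main} implies it. Indeed, on
the cosine path above $c_t=0$, so the proposition gives $\int1/a\le e$ or $\int1/b\le e$,
respectively.

\question{Q.2: What remains true without mass on the edges?}
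The same argument gives a weaker power of the loss, as shown in Appendix~\ref{app:bulk}.

\begin{proposition}[Two-time samplers]\label{prop:bulk}
Suppose $\mu\ge m(t,r)\,dt\,dr$ with $m>0$ almost everywhere on the triangle, and assume
\eqref{eq:osl} for the claims about $\Le$. If $\Ls=0$ or $\Le=0$, then $p_0^\theta=p_0$. If
$m\ge1$, then
\[
W_2^3(p_0,p_0^\theta)\le6V\Ls,\qquad
W_2^3(p_0,p_0^\theta)\le6Ve^{2\int_0^1|c_t|dt}\Le.
\]
\end{proposition}

\section{Conclusion}

The error bound of shortcut models can be proved on the noising path alone, by a triangle
inequality in discrete time and a first-order condition in continuous time. The argument
needs less smoothness than the original and gives the optimal continuous-time constants.
The limits of the bound itself are discussed in Appendix~\ref{app:limits}.

\appendix

\section{Background on Couplings and Regularity}\label{app:background}

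\paragraph{Standard facts.}
We use the following.
\begin{enumerate}
\item On laws with finite second moment, $W_2$ is a metric, and the infimum of $\|A-B\|$
over couplings that defines it is attained \citep[Theorem~4.1 and Chapter~6]{villani}.
\item A Euclidean random vector has a regular conditional law given any other.
\item An absolutely continuous function on an interval, in particular a Lipschitz one, is
differentiable almost everywhere and is the integral of its derivative.
\end{enumerate}

\paragraph{Regularity.}
Suppose $X^\theta$ is $C^2$ in $(t,r,x)$ with bounded second derivatives. Then its first
derivatives grow at most linearly in $x$, and
$\nabla X^\theta_{t,r}=I+\int_r^t\partial_\tau\nabla X^\theta_{\tau,r}\,d\tau$ is bounded.
This gives \eqref{eq:reg}.

Call a $C^1$ family $f_t:\R^d\to\R^d$ \emph{regular} if $|\nabla f_t(x)|$ and
$|\partial_tf_t(x)|/(1+|x|)$ are bounded. Examples are $\id$, $X^\theta_{t,0}$ and
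$X^\theta_{1,t}$. By the chain rule, $f_t(x_t)$ and its time derivative are bounded by a
constant times $1+|x_0|+|\eps|$. Likewise, for a square-integrable $\xi$, the path
$f_t(\xi)$ and its derivative are bounded by a constant times $1+|\xi|$. Such paths are
therefore Lipschitz for $\|\cdot\|$, and the mean squared distance between two of them may
be differentiated under the expectation.

\section{Proof of Theorems and Propositions}

\subsection{Proof of Error Bound (Theorem~\ref{thm:main})}\label{app:main}

We treat DTSC first. We then prove the lemma and apply it to each CTSC loss.

\subsubsection{Error Bound of DTSC}

Put $Y_t=X^\theta_{t,0}(x_t)$, so that $Y_0\sim p_0$ and $Y_1\sim p_0^\theta$. Let
\[
\Delta_n=\|Y_{t_{n+1}}-Y_{t_n}\|,\qquad
\hat\Delta_n=\|Y_{t_{n+1}}-X^\theta_{t_n,0}(\hat x_{t_n})\|,
\]
where $\hat x_{t_n}$ is the first step from $x_{t_{n+1}}$. We have $\Delta_n\le Vh_n$, and
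$\Delta_n-\hat\Delta_n\le K\kappa h_n$ by \eqref{eq:reg} and \eqref{eq:first}. Hence
\[
\Delta_n^2\le\hat\Delta_n^2+2\Delta_n(\Delta_n-\hat\Delta_n)
\le\hat\Delta_n^2+2KV\kappa h_n^2.
\]
Since $\sum_na_n\hat\Delta_n^2\le\Ld$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:discrete}
W_2^2(p_0,p_0^\theta)\le\|Y_1-Y_0\|^2\le\Big(\sum_n\Delta_n\Big)^2
\le C_1\sum_na_n\Delta_n^2\le C_1\Ld+C_2h^2.
\end{equation}
This is (i). \qed

\subsubsection{Lemma Used for Both CTSC Bounds}

\begin{lemma}[Recoupling]\label{lem:key}
Let $f_t$ and $g_t$ be regular and let $\xi$ be square-integrable. Then
$D(t)=W_2(f_t(x_t),g_t(\xi))$ is Lipschitz. At each interior time $t$ where $D$ is
differentiable, $x_t$ and $\xi$ can be coupled so that $Z=f_t(x_t)-g_t(\xi)$ satisfies
$\|Z\|=D(t)$ and
\[
D(t)D'(t)=\E\Big[Z\cdot\big(\partial_tf_t(x_t)+\nabla f_t(x_t)\,v_t(x_t)
-\partial_tg_t(\xi)\big)\Big].
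\]
\end{lemma}

\begin{proof}
$D$ is Lipschitz by the triangle inequality. Fix $t$, and draw the pair of values
$(f_t(x_t),g_t(\xi))$ from an optimal coupling. Using conditional laws, with fresh
randomness each time, draw $x_t$ given the first value, $\xi$ given the second, and finally
$(x_0,\eps)$ given $x_t$. Both $(x_0,\eps)$ and $\xi$ have their original laws, so
\[
\E|f_s(x_s)-g_s(\xi)|^2\ge D(s)^2\quad\text{for all $s$, with equality at $s=t$.}
\]
The two sides therefore have the same derivative at $s=t$. This is the claimed identity
with $\dot x_t$ in place of $v_t(x_t)$. By the last draw,
$\E[\dot x_t\mid x_t,\xi]=v_t(x_t)$, and every other factor is a function of $(x_t,\xi)$.
Conditioning on $(x_t,\xi)$ finishes the proof.
\end{proof}

Below we divide by $D(t)$. If $D(t)=0$, then $t$ is a minimum of $D$, so $D'(t)=0$ and the
resulting inequalities hold trivially.

\subsubsection{Error Bound of Start Point Differential CTSC}

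Take $f_t=X^\theta_{t,0}$, $g_t=\id$ and $\xi\sim p_0$. Then $D(0)=0$ and
$D(1)=W_2(p_0,p_0^\theta)$. The lemma and Cauchy--Schwarz give $D'(t)\le\Rs(t,0)$ almost
everywhere. Integrating and using \eqref{eq:edge},
\begin{equation}\label{eq:start}
W_2(p_0,p_0^\theta)\le\int_0^1\Rs(t,0)\,dt\le(C_3\Ls)^{1/2}.
\end{equation}
This is (ii). \qed

\subsubsection{Error Bound of End Point Differential CTSC}

Take $f_t=\id$, $g_t=X^\theta_{1,t}$ and $\xi\sim p_1$. Then $D(1)=0$ and
$D(0)=W_2(p_0,p_0^\theta)$. Write $y_t=g_t(\xi)$, so that $Z=x_t-y_t$. For almost every $t$
with $\Rend(1,t)<\infty$, the lemma and \eqref{eq:osl} give
\[
DD'=\E\big[Z\cdot(v_t(x_t)-v_t(y_t))\big]+\E\big[Z\cdot(v_t(y_t)-\dot y_t)\big]
\ge-c_tD^2-D\,\Rend(1,t).
\]
Thus $(e^\Lambda D)'\ge-e^\Lambda\Rend(1,\cdot)$ almost everywhere. Integrating and using
\eqref{eq:edge},
\begin{equation}\label{eq:end}
W_2(p_0,p_0^\theta)\le\int_0^1e^{\Lambda(r)}\Rend(1,r)\,dr\le(C_3'\Le)^{1/2}.
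\end{equation}
This is (iii), and the proof of Theorem~\ref{thm:main} is complete. \qed

\subsection{Proof of Optimal Constants (Proposition~\ref{prop:sharp})}\label{app:sharp}

\paragraph{Step 1. Test models.}
Put $\rho_t=(\alpha_t^2+\sigma_t^2)^{1/2}$, so that $\rho_0=\rho_1=1$. Gaussian
conditioning gives $v_t(x)=(\dot\rho_t/\rho_t)x$. Hence $c_t=-\dot\rho_t/\rho_t$ and
$e^{\Lambda(t)}=1/\rho_t$. For a unit vector $u$ and a smooth $G$ with $G(t,t)=0$, let
\[
X^\theta_{t,r}(x)=(\rho_r/\rho_t)\,x+\rho_rG(t,r)\,u.
\]
Then $p_0^\theta$ is a translate of $p_0$, and
\[
W_2(p_0,p_0^\theta)=|G(1,0)|,\qquad
\Rs=\rho_r|\partial_tG|,\qquad \Rend=\rho_r|\partial_rG|.
\]
Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$.
Replacing $(\rho_r/\rho_t)x$ by $x+(\rho_r/\rho_t-1)\chi(|x|/n)x$ gives a model with
bounded second derivatives. Its error and losses converge to those above as $n\to\infty$,
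by dominated convergence. So the assumed inequality holds for $X^\theta$. Using the
conditional velocity adds to $\Ls$ a finite term independent of $G$. We remove it by
replacing $G$ with $\lambda G$, dividing by $\lambda^2$ and letting $\lambda\to\infty$.

\paragraph{Step 2. Concentration on an edge.}
For smooth $\varphi$, take $G=\chi(r/\delta)\int_r^t\varphi$ in the start point case, and
$G=\chi((1-t)/\delta)\int_r^t\varphi$ in the end point case. As $\delta\to0$, dominated
convergence yields
\begin{equation}\label{eq:test}
\Big(\int_0^1\varphi\Big)^2\le C\int\varphi^2\,d\nu,
\end{equation}
where $\nu=\mu|_{r=0}$ or $\nu=\rho_r^2\,\mu|_{t=1}$, respectively. The absolutely
continuous part of $\nu$ has density $k=a$ or $k=e^{-2\Lambda}b$.

\paragraph{Step 3. Conclusion.}
Smooth functions are dense in $L^2(dt+\nu)$, so \eqref{eq:test} holds for bounded Borel
$\varphi$. Let $\eta>0$. Take $\varphi=0$ on a Lebesgue-null set carrying the singular part
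of $\nu$, and $\varphi=1/(k+\eta)$ elsewhere. Then $\int\varphi^2d\nu\le\int_0^1\varphi$,
so $C\ge\int_0^11/(k+\eta)$. Letting $\eta\to0$ gives $C\ge\int_0^11/k$, which is $C_3$ or
$C_3'$. \qed

\subsection{Proof for Two-time Samplers (Proposition~\ref{prop:bulk})}\label{app:bulk}

Run the proof of \eqref{eq:start} on $[r,1]$, with $f_t=X^\theta_{t,r}$ and $\xi\sim p_r$.
Run the proof of \eqref{eq:end} on $[0,t]$, with $g_r=X^\theta_{t,r}$ and $\xi\sim p_t$.
This gives
\begin{align*}
F_1(r)&:=W_2\big(x_r,X^\theta_{1,r}(\eps)\big)\le\int_r^1\Rs(t,r)\,dt,\\
F_2(t)&:=W_2\big(x_0,X^\theta_{t,0}(x_t)\big)\le\int_0^te^{\Lambda(r)}\Rend(t,r)\,dr.
\end{align*}
Each $F_i$ is $2V$-Lipschitz, equals $W:=W_2(p_0,p_0^\theta)$ at one end of $[0,1]$, and
vanishes at the other. If the corresponding loss is zero, then $F_i=0$ almost everywhere,
so $W=0$ by continuity. In general $W\le2V$ and
\[
\int_0^1F_i^2\ge\int_0^{W/(2V)}(W-2V\tau)^2\,d\tau=\frac{W^3}{6V}.
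\]
If $m\ge1$, Cauchy--Schwarz bounds the left side by $\Ls$ for $i=1$, and by
$e^{2\int_0^1|c_t|dt}\Le$ for $i=2$. \qed

\section{Limitations}\label{app:limits}

The following limits apply equally to the original statement.
\begin{itemize}
\item \textbf{The discrete bound need not be small.} If $X^\theta=\id$ also supplies the
first step, then $\Ld=0$ on every chain, while the error is $W_2(p_0,p_1)$. So no remainder
valid for all first steps can tend to zero with the mesh. When $\kappa=0$ there is no
remainder, but \eqref{eq:discrete} and the independence of $Y_0$ and $Y_1$ give
$C_1\Ld\ge\operatorname{tr}\operatorname{Cov}(x_0)$.
\item \textbf{Practical samplers can have $C_3=\infty$.} The MeanFlow sampler has $a=0$,
and the log-normal sampler of sCT has $a(t)=o(t)$ as $t\to0$. By
Proposition~\ref{prop:sharp}, neither admits a linear bound that is uniform over models.
With positive weights, zero loss still forces zero error, by Proposition~\ref{prop:bulk}
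and by the first inequality of \eqref{eq:start}, respectively.
\item \textbf{Scope.} The theorem concerns the population value of a squared loss, with
weights that depend only on time and with the same parameters in prediction and target. It
does not address adaptive weights, delayed targets or the dynamics of training.
\end{itemize}

\end{document}
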